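# Relaxed Conditional Wasserstein Flows with Frozen Labels: Convergence Threshold and Sharp Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional particle flows descend a distance between joint laws while the observation attached to each particle stays fixed. For the relaxed conditional Wasserstein distance $W_{2,\beta}$, existing theory describes optimal plans as $\beta\to\infty$, but not where this flow ends. We study this question at fixed $\beta$. When the posteriors share their support, we find the exact threshold in $\beta$ above which the flow reaches the joint law from every initialization. For inverse problems with a positive noise density, the threshold is zero or infinite. It is zero exactly when any two points in the support of the prior are joined by chains with arbitrarily small sum of squared steps. Under a Poincaré inequality for the prior and a nondegenerate likelihood, we prove a global Łojasiewicz inequality and the optimal rate $1/t$ for $W_{2,\beta}^2$, with a constant independent of $\beta$. Finally, for continuous observations and a generic initialization, the generated conditionals remain Dirac measures at every step, even when the joint laws converge.

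## 1 Introduction

Consider a Bayesian inverse problem
$$Y=f(X)+\Xi \tag{1}$$
with joint law $\nu=P_{Y,X}$ on $\mathbb R^d\times\mathbb R^m$. Chemseddine et al. (2025) compare measures with first marginal $P_Y$ by the conditional Wasserstein distance $W_{2,Y}$, which forbids transport in the $y$-direction. For computations they use a relaxation $W_{2,\beta}$, which charges such transport with a weight $\beta$. In their first experiment (Section 8.1), particles $(y_i,z_i)$ descend an approximation of this distance towards data $(y_i,x_i)$, and only the $z_i$ move. For small $\beta$ the flow produces digits under the wrong labels, and for larger $\beta$ it does not. They present this as an illustration of the limit $\beta\to\infty$.

The plan may move labels, but the flow may not. The flow therefore follows only part of the gradient, and it can stop at a measure with the right marginals and the wrong conditionals. This raises the following question.

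*For fixed $\beta$, when does the flow with frozen labels reach $\nu$, and how fast?*

For problem (1) with a positive noise density, convergence turns out not to depend on $\beta$ at all. It is decided by the geometry of the prior.

**Contributions**

- We give an explicit $\beta_*$ above which the flow converges from every initialization, also in the many-particle limit. If the posteriors share their support, spurious fixed points exist for every $\beta<\beta_*$.
- We bound the invisible part of the gradient by the visible part, using a Poincaré inequality for the prior. This gives $W_{2,\beta}^2=O(1/t)$ with no smoothness or log-concavity of $\nu$. The rate is optimal, and it becomes exponential for finitely many labels.
- We show that this dynamics realizes the gap between joint and conditional distances: for continuous observations, a generic initialization never recovers the posteriors.

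**Related work**

Flows with frozen labels were used for the sliced Wasserstein distance by Du et al. (2023) and for maximum mean discrepancies by Hagemann et al. (2024). Neither work proves long-time convergence. Gradient flows of other functionals in the metric $W_{2,Y}$ are studied by Peszek and Poyato (2023) and Barboni et al. (2024). The results on $W_{2,\beta}$ closest to ours concern a single transport problem as $\beta\to\infty$ (Carlier et al., 2010; Hosseini et al., 2023; Baptista et al., 2024; Chemseddine et al., 2025).

Convergence is known for some flows in which all coordinates move. Cozzi and Santambrogio (2024) obtain the rate $1/t$ for the squared sliced distance, for an isotropic Gaussian target and an initialization of finite entropy. See also Boufadène and Vialard (2023) and Chizat et al. (2026) for kernel discrepancies, and Hardion and Lacombe (2026) for the Sinkhorn divergence between Gaussians. We know of no earlier convergence criterion or rate for the flow considered here.

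Two of our tools are borrowed. Summing subgradient inequalities along chains goes back to Rockafellar, and Ford (2026) uses it to study uniqueness of Kantorovich potentials. The volume estimate (9) is the usual one for the interpolation of McCann (1997).

**Outline of the paper**

Section 2 defines the flow. Section 3 gives the threshold, Section 4 the rates, and Section 5 treats the posteriors. The appendices contain the proofs.

## 2 Preliminaries

Fix $\nu\in\mathcal P_2(\mathbb R^d\times\mathbb R^m)$ with marginals $P_Y,P_X$ and posteriors $\nu_y=P_{X|Y=y}$. We assume that $P_Y$ is not a Dirac measure. Let $\mathcal P_{2,Y}$ be the set of measures in $\mathcal P_2(\mathbb R^d\times\mathbb R^m)$ with first marginal $P_Y$.

We write a plan $\alpha$ between $\mu\in\mathcal P_{2,Y}$ and $\nu$ as the law of $(L,Z,Y,X)$, where $(L,Z)\sim\mu$ and $(Y,X)\sim\nu$. We call $L$ the *label*. For $\beta>0$, set
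$$\ell(\alpha)=\beta\,\mathbb E|L-Y|^2,\qquad \delta(\alpha)^2=\mathbb E|Z-X|^2,$$
$$F(\mu)=W_{2,\beta}^2(\mu,\nu)=\min_\alpha\big(\ell(\alpha)+\delta(\alpha)^2\big).$$
Restricting the minimum to plans with $L=Y$ gives $W_{2,Y}^2(\mu,\nu)$. This equals $\int W_2^2(\mu_y,\nu_y)\,\mathrm dP_Y(y)$, and $W_{2,Y}$ is a metric (Chemseddine et al., 2025, Section 3). The metrics $W_{2,\beta}$ and $W_2$ are equivalent.

A *descent* with step size $\tau\in(0,1]$ is a sequence $(\mu_k)$ in $\mathcal P_{2,Y}$ with
$$\mu_{k+1}=\operatorname{law}\big(L,(1-\tau)Z+\tau X\big),\qquad (L,Z,Y,X)\sim\alpha_k, \tag{2}$$
where $\alpha_k$ is any $W_{2,\beta}$-optimal plan between $\mu_k$ and $\nu$. We write $t=k\tau$. For $n$ particles with optimal assignment $\sigma$, this is the Euler scheme for
$$\dot z_i=x_{\sigma(i)}-z_i=-\tfrac n2\nabla_{z_i}F.$$
This is the particle flow of Chemseddine et al. (2025), with the exact squared distance in place of its Sinkhorn approximation.

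We use the following standard facts (Villani, 2009, Chapters 4–6 and 9).

- For a continuous cost bounded below with finite optimal value, optimal plans exist and have cyclically monotone support. For quadratic costs on $\mathcal P_2$, cyclical monotonicity also implies optimality.
- For quadratic costs and an absolutely continuous source, the optimal plan is unique and given by the gradient of a convex function (Brenier's theorem).
- Tight families with uniformly integrable second moments are relatively compact in $W_2$, and $W_2$-limits of optimal plans are optimal.

For an optimal $\alpha$, Rockafellar's theorem gives a proper, convex, lower semicontinuous $\psi$ with $(\beta l,z)\in\partial\psi(y,x)$ for all $(l,z,y,x)\in\operatorname{supp}\alpha$. We call
$$u(y,x)=\beta|y|^2+|x|^2-2\psi(y,x)\in[-\infty,\infty)$$
a *potential* of $\alpha$. At each point of $\operatorname{supp}\alpha$ the value $u(y,x)$ is finite, and for all $(y',x')$,
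$$u(y',x')\le u(y,x)+\beta\big(|y'-l|^2-|y-l|^2\big)+|x'-z|^2-|x-z|^2. \tag{3}$$

**Lemma 1.** *Every descent has the following properties.*

i) *$F(\mu_{k+1})\le F(\mu_k)-\tau\delta(\alpha_k)^2$ and $W_{2,Y}^2(\mu_k,\mu_0)\le tF(\mu_0)$.*

ii) *If $\tau<1$ and $\mu_0$ is absolutely continuous, then so is every $\mu_k$. In this case each $\alpha_k$ is unique and induced by a map.*

## 3 A Threshold for Global Convergence

Let $S=\operatorname{supp}P_X$ and $S_y=\operatorname{supp}\nu_y$. For $T\subseteq\mathbb R^m$, $x\in\mathbb R^m$ and $x'\in T$, define
$$\varrho_T(x,x')=\inf\Big\{\sum_{i=1}^r|x_i-x_{i-1}|^2:\ r\ge1,\ x_0=x,\ x_r=x',\ x_1,\dots,x_r\in T\Big\}.$$
The *gap* $G\in[0,\infty]$ is the smallest number such that, for $P_Y$-a.e. $y$,
$$\varrho_{S_y}(x,x')\le G\quad\text{for all }x\in S,\ x'\in S_y.$$
If $S_y=S$ for a.e. $y$, then $G$ is the diameter of $S$ in the pseudometric $\varrho_S$. Finally, let
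$$h=\inf\{|y-y'|:\ y\ne y'\text{ in }\operatorname{supp}P_Y\},\qquad \beta_*=G/h^2,$$
where $\beta_*=0$ if $G=0$, and $\beta_*=\infty$ if $G>0=h$.

**Theorem 2.**

i) *Every descent satisfies $\lim_kF(\mu_k)\le G$. If $\beta>\beta_*$, then $\mu_k\to\nu$ in $W_2$.*

ii) *Let $\nu^n\to\nu$ in $W_2$, and let $(\mu^n_k)_k$ be descents for the targets $\nu^n$ with step sizes $\tau_n$ and $\sup_nW_2(\mu_0^n,\nu^n)<\infty$. If $k_n\tau_n\to\infty$, then $\limsup_nW^2_{2,\beta}(\mu^n_{k_n},\nu)\le G$. If also $\beta>\beta_*$, then $\mu^n_{k_n}\to\nu$ in $W_2$.*

iii) *If $S_y=S$ for a.e. $y$ and $\beta<\beta_*$, there is $\mu\in\mathcal P_{2,Y}$ with $\mu\neq\nu$ such that every descent started at $\mu$ is constant.*

Part ii) applies almost surely to particle flows built from i.i.d. samples, and needs no relation between running time and sample size. For a finite labelled data set, $h>0$ and $G\le(\operatorname{diam}S)^2$. Part i) then shows that all labels are recovered exactly at a finite $\beta$.

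In (1), suppose that $\Xi$ is independent of $X$ and has a positive density. Then almost every posterior is equivalent to the prior, and $h=0$. This gives a dichotomy.

**Corollary 3.** *For such a problem, if $\varrho_S\equiv0$ on $S\times S$, every descent converges to $\nu$ for every $\beta>0$. Otherwise there is a spurious fixed point for every $\beta>0$.*

The first case holds if any two points of $S$ are joined by a rectifiable curve in $S$. Indeed, cutting a curve of length $\Lambda$ into $r$ equal pieces gives a chain of cost at most $\Lambda^2/r$. This covers Gaussian mixtures and priors whose support is a connected $C^1$ submanifold.

The second case holds if $S$ splits into two parts at positive distance. It can also hold for connected $S$, as in the phenomenon of Whitney (1935). By Assouad (1983), for large $m$ there is an arc $\gamma:[0,1]\to\mathbb R^m$ with $|\gamma(s)-\gamma(s')|^2\ge|s-s'|$. Its endpoints have $\varrho_S$-distance at least $1$ in $S=\gamma([0,1])$.

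Failure also occurs from an initialization that is independent of the labels.

**Example 4.** Let $P_Y$ be uniform on $[0,1]$, let $\nu_y=y\,\delta_{1}+(1-y)\delta_{-1}$, and let $\mu_0$ be uniform on $[0,1]\times[-1,1]$. For every $\beta>0$ and $\tau\in(0,1)$, the descent converges to a measure different from $\nu$.

## 4 Gradient Inequality and Convergence Rates

By Lemma 1, a rate follows from a bound on the label error $\ell$ in terms of the speed $\delta$. We use two assumptions.

**Assumption 1.** $\operatorname{Var}_{P_X}(g)\le C_P\int|\nabla g|^2\,\mathrm dP_X$ for all bounded $g\in C^1(\mathbb R^m)$.

**Assumption 2.** There is an open convex $A\subseteq\mathbb R^d$ with $P_Y(A)=1$ such that $\nu=p(y|x)\,\mathrm dy\,\mathrm dP_X(x)$ and $p(y|x)\ge q(y)>0$ on $A\times S$ for a Borel function $q$. Moreover, with $s=1/(d+1)$,
$$K:=\sup\ \mathbb E\,\frac{p(Y|X)}{q((1-s)Y+sL)}<\infty,$$
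where the supremum is over all couplings of $L\sim P_Y$ with $(Y,X)\sim\nu$.

The prior may be singular, and the likelihood need not be continuous. If $A$ is bounded and $\kappa^{-1}\le|A|\,p\le\kappa$, a constant $q$ gives $K\le\kappa^2$. Assumption 2 also holds for (1) with $\Xi\sim\mathcal N(0,\sigma^2I)$ and $|f|\le R$ on $S$. In that case $K$ is bounded in terms of $d$ and $R/\sigma$, see Appendix B.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and set $C=6(d+1)\sqrt{KC_P}$. For every $\beta>0$, every $\mu\in\mathcal P_{2,Y}$ and every optimal plan $\alpha$ between $\mu$ and $\nu$,*
$$\ell(\alpha)\le C\,\delta(\alpha). \tag{4}$$
*Consequently, every descent satisfies*
$$F(\mu_k)\le\max\Big\{\frac{2C^2}{t},\ e^{-t/4}F(\mu_0)\Big\}. \tag{5}$$

The dimension $m$ does not appear explicitly in $C$. Since (5) depends on $k$ and $\tau$ only through $t$, lower semicontinuity extends it to every weak limit of the scheme as $\tau\to0$.

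For finitely many labels the decay is exponential.

**Proposition 6.** *Let Assumption 1 hold, let $\operatorname{supp}P_Y=\{y_1,\dots,y_N\}$, and suppose $\mathbb P(Y=y_i|X)\ge q>0$ a.s. for all $i$. Set $B=8C_P/(q\beta h^2)$. Then $\ell(\alpha)\le B\,\delta(\alpha)^2$ for every optimal plan, and every descent satisfies $F(\mu_k)\le e^{-t/(1+B)}F(\mu_0)$.*

For continuous observations, the rate $1/t$ cannot be improved, even from a product initialization.

**Proposition 7.** *Let $P_Y$ and $P_X$ be uniform on $(0,2\pi)$ and $[-1,1]$, and let $\mu_0=P_Y\otimes P_X$. For all $\beta,\tau,k$ with $t\ge\max\{1,1/\beta\}$, there is a target with these marginals and $K\le3$ for which every descent from $\mu_0$ satisfies*
$$F(\mu_k)\ge\frac{10^{-8}}t\qquad\text{and}\qquad W_{2,Y}(\mu_k,\nu)\ge\frac1{24}.$$

## 5 Convergence of the Posteriors

If $P_Y$ has finite support, convergence in $W_2$ within $\mathcal P_{2,Y}$ implies convergence of each conditional. Theorem 2 i) then gives $W_{2,Y}(\mu_k,\nu)\to0$ for $\beta>\beta_*$. For continuous observations, Proposition 7 rules out a uniform rate in $W_{2,Y}$. In fact, convergence itself can fail.

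**Theorem 8.** *Let $P_Y$ be absolutely continuous, $\beta>0$ and $\tau\in(0,1)$. There is a dense $G_\delta$ subset $\mathcal R$ of $(\mathcal P_{2,Y},W_2)$ such that, for every descent started in $\mathcal R$, each $\mu_k$ is concentrated on the graph of a map $\mathbb R^d\to\mathbb R^m$. In particular,*
$$W_{2,Y}^2(\mu_k,\nu)\ge\mathbb E\big|X-\mathbb E[X|Y]\big|^2\quad\text{for all }k\ge0.$$

The scheme (2) is allowed to split mass, so this collapse is not built into its definition. Under Assumptions 1 and 2, the same descents converge to $\nu$ at the rate (5), while at each step they assign a single point to almost every observation.

## 6 Conclusions

For the flow with frozen labels, the weight $\beta$ needs to be large only to overcome gaps in the support, and it overcomes them when the labels are separated. For inverse problems with a positive noise density, either every $\beta$ gives global convergence of the joint law or none does. Under Assumptions 1 and 2, the optimal rate for the squared distance is $1/t$.

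We have not determined the exact threshold when the posterior supports differ, nor a rate for Gaussian noise with an unbounded forward map. It also remains open whether, for continuous observations, absolutely continuous initializations converge in $W_{2,Y}$.

## Appendix A. Proofs of Sections 2 and 3

*Proof of Lemma 1.* i) Write $\delta_k=\delta(\alpha_k)$. The coupling $(L,(1-\tau)Z+\tau X,Y,X)$ has cost $F(\mu_k)-\tau(2-\tau)\delta_k^2$, which gives the first claim. Since $W_{2,Y}(\mu_{j+1},\mu_j)\le\tau\delta_j$, Cauchy–Schwarz yields
$$W^2_{2,Y}(\mu_k,\mu_0)\le k\tau\sum_{j<k}\tau\delta_j^2\le tF(\mu_0).$$

ii) If $\mu_k$ is absolutely continuous, then $\alpha_k$ is unique and $(\beta Y,X)=\nabla\varphi(L,Z)$ for a convex $\varphi$. For fixed $l$, the map $z\mapsto(1-\tau)z+\tau\nabla_z\varphi(l,z)$ has a $(1-\tau)^{-1}$-Lipschitz inverse, by monotonicity. Preimages of null sets are therefore null, and Fubini's theorem shows that $\mu_{k+1}$ is absolutely continuous. ∎

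The constraint that $L$ and $Y$ have the same law enters through the next lemma.

**Lemma 9.** *Let $L,Y\sim P_Y$, and let $a$ be Borel and finite $P_Y$-a.e. If $a(Y)-a(L)\ge\xi$ for an integrable $\xi$, then $\mathbb E\xi\le0$.*

*Proof.* Let $a_n$ be the truncation of $a$ to $[-n,n]$. The variables $a_n(Y)-a_n(L)$ have mean zero, are at least $-|\xi|$, and converge to $a(Y)-a(L)$. Apply Fatou's lemma. ∎

**Lemma 10.** *Let $G<\infty$, and let $\alpha$ be an optimal plan between $\mu\in\mathcal P_{2,Y}$ and $\nu$ with $Z=X$ a.s. Then $\ell(\alpha)\le G\,\mathbb P(L\ne Y)$. If $\beta>\beta_*$, then $\ell(\alpha)=0$.*

*Proof.* Let $u$ be a potential, and let $E$ be the projection of $\operatorname{supp}\alpha$ onto the coordinates $(y,x)$. This set is $\sigma$-compact and $\nu(E)=1$. Since $z=x$ on $\operatorname{supp}\alpha$, (3) gives
$$u(y,x')\le u(y,x)+|x'-x|^2\quad\text{for }(y,x)\in E,\ x'\in\mathbb R^m. \tag{6}$$
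For a.e. $y$, the set $T_y=\{x\in S_y:(y,x)\in E\}$ has full $\nu_y$-measure, so it is dense in $S_y$. Let $a(y)$ be the $\nu_y$-essential supremum of $u(y,\cdot)$. Then $a$ is Borel, and $-\infty<u(Y,X)\le a(Y)$ a.s.

Fix an outcome outside a null set. Let $x'\in T_L$, and take a chain $X=x_0,x_1,\dots,x_r=x'$ with $x_1,\dots,x_r\in T_L$. By (3),
$$u(L,x_1)\le u(Y,X)-\beta|L-Y|^2+|x_1-x_0|^2.$$
Apply (6) to the remaining steps and take the infimum over chains. By density, $\varrho_{T_L}(X,x')=\varrho_{S_L}(X,x')\le G$. Taking the supremum over $x'$ gives
$$a(L)\le u(Y,X)-\beta|L-Y|^2+G.$$
Hence $a$ is finite $P_Y$-a.e., and
$$a(Y)-a(L)\ge\beta|L-Y|^2-G\,\mathbf 1_{\{L\ne Y\}},$$
since both sides vanish when $L=Y$. Lemma 9 gives the first claim. The second is immediate if $G=0$, and otherwise follows from $\ell(\alpha)\ge\beta h^2\,\mathbb P(L\ne Y)$. ∎

*Proof of Theorem 2.* Since $F(\mu_k)$ is nonincreasing, part i) is the case $\nu^n=\nu$ of part ii).

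ii) We may assume $G<\infty$, and we pass to a subsequence that realizes the upper limit. By Lemma 1, there are $j_n<k_n$ such that the plans $\alpha^n$ used at step $j_n$ satisfy
$$\delta(\alpha^n)^2\le \frac{W^2_{2,\beta}(\mu_0^n,\nu^n)}{k_n\tau_n}\to0.$$
Under $\alpha^n$, the laws of $L$ and $(Y,X)$ converge in $W_2$, and $\mathbb E|Z-X|^2\to0$. A further subsequence therefore converges in $W_2$ to a plan $\alpha$. This plan has $Z=X$ and is optimal between some $\mu\in\mathcal P_{2,Y}$ and $\nu$. By Lemma 1 again,
$$W^2_{2,\beta}(\mu^n_{k_n},\nu^n)\le W^2_{2,\beta}(\mu^n_{j_n},\nu^n)\to\ell(\alpha).$$
Both claims follow from Lemma 10 and $\nu^n\to\nu$.

iii) Since $\beta h^2<G$, there are $y_1\ne y_2$ in $\operatorname{supp}P_Y$, points $x_1,x_2\in S$ and $\theta\in(0,1)$ with
$$\beta|y_1-y_2|^2<\theta M,\qquad M:=\varrho_S(x_1,x_2).$$
Put $g=\min\{\varrho_S(x_1,\cdot),M\}$. By the triangle inequality for $\varrho_S$, we have $|g(x)-g(x')|\le|x-x'|^2$ on $S$. Choose a continuous $b:\mathbb R^d\to[-\theta,\theta]$ with $b(y_1)=\theta$ and $b(y_2)=-\theta$. Let $(L,Y,X)$ minimize
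$$\mathbb E\big[\beta|L-Y|^2-b(L)g(X)\big] \tag{7}$$
among couplings of $P_Y$ with $\nu$, and let $\mu$ be the law of $(L,X)$.

For any coupling $(\tilde L,\tilde Z,\tilde Y,\tilde X)$ of $\mu$ and $\nu$, we have $\theta|\tilde Z-\tilde X|^2\ge b(\tilde L)(g(\tilde Z)-g(\tilde X))$. Its cost is therefore at least
$$(1-\theta)\mathbb E|\tilde Z-\tilde X|^2+\mathbb E\big[\beta|\tilde L-\tilde Y|^2-b(\tilde L)g(\tilde X)\big]+\mathbb E[b(L)g(X)].$$
By minimality in (7), this is at least
$$(1-\theta)\mathbb E|\tilde Z-\tilde X|^2+\beta\,\mathbb E|L-Y|^2.$$
The coupling $(L,X,Y,X)$ has cost $\beta\,\mathbb E|L-Y|^2$. Thus $F(\mu)=\beta\,\mathbb E|L-Y|^2$, every optimal plan has $\tilde Z=\tilde X$, and every descent from $\mu$ is constant.

Suppose that $\mu=\nu$. Then $L=Y$ a.s. Since $\operatorname{supp}\nu=\operatorname{supp}P_Y\times S$, the support of the minimizer of (7) contains $(y_1,y_1,x_1)$ and $(y_2,y_2,x_2)$. Their total cost is $\theta M$. Exchanging the two labels lowers it to $2\beta|y_1-y_2|^2-\theta M$, which contradicts cyclical monotonicity. ∎

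*Proof of Example 4.* Let $(L,Z,Y,X)\sim\alpha_0$ and $Z_k=X+(1-\tau)^k(Z-X)$. Since $X=\pm1$ and $|Z|\le1$,
$$|-X-Z_k|^2-|X-Z_k|^2=4XZ_k\ge4XZ=|-X-Z|^2-|X-Z|^2.$$
So for $x'\in\{\pm1\}$, inequality (3) stays true when $Z$ is replaced by $Z_k$. Summing over cycles shows that $(L,Z_k,Y,X)$ is cyclically monotone, hence optimal. By Lemma 1 ii) and induction, its law is $\alpha_k$. Therefore $\mu_k\to\operatorname{law}(L,X)$ in $W_2$, and $F(\mu_k)\ge\ell(\alpha_0)$.

If $\ell(\alpha_0)=0$, then $\alpha_0$ couples the conditionals monotonically, so $X=\operatorname{sign}(Z-1+2Y)$. Its support then contains $(y,1-2y,y,-1)$ and $(y',1-2y',y',1)$ for all $0<y<y'<1$. Monotonicity requires $\beta(y'-y)^2\ge4(y'-y)$, which fails for small $y'-y$. ∎

## Appendix B. Proofs of Section 4

Fix an optimal plan $\alpha$ with potential $u$, and write $\ell=\ell(\alpha)$, $\delta=\delta(\alpha)$. In the setting of Theorem 5, let $\lambda$ be Lebesgue measure on $A$. In that of Proposition 6, let $\lambda$ be counting measure on the labels. In both cases $\nu=p\cdot(\lambda\otimes P_X)$ with $p\ge q>0$.

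Since $\psi$ has an affine minorant, the function
$$a(y)=\int u(y,x)\,\mathrm dP_X(x)\in[-\infty,\infty)$$
is well defined. Moreover, $a-\beta|\cdot|^2$ is concave.

**Lemma 11.** *Under Assumption 1, $a$ is finite $\lambda$-a.e., and $v(y,x)=u(y,x)-a(y)$ satisfies*
$$\iint v(y,x)^2q(y)\,\mathrm d\lambda(y)\,\mathrm dP_X(x)\le4C_P\delta^2. \tag{8}$$

*Proof.* Let $w(y,x)^2=\mathbb E[|Z-X|^2\mid Y=y,X=x]$. The measures $\nu$ and $\lambda\otimes P_X$ are equivalent. So for $\lambda$-a.e. $y$, the convex function $\varphi=\psi(y,\cdot)$ has at $P_X$-a.e. $x$ a subgradient $z$ with $|z-x|\le w(y,x)$. Fix such a $y$.

As $P_X$ may be singular, we regularize. The Moreau envelope
$$\varphi_\varepsilon(x)=\min_{x'}\Big\{\varphi(x')+\frac{|x-x'|^2}{2\varepsilon}\Big\}$$
is $C^1$, and $\nabla\varphi_\varepsilon(x)\in\partial\varphi(x-\varepsilon\nabla\varphi_\varepsilon(x))$. Set
$$g_\varepsilon(x)=|x|^2-\tfrac2{1+\varepsilon}\varphi_\varepsilon((1+\varepsilon)x).$$
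Let $z\in\partial\varphi(x)$ and $\hat z=\nabla\varphi_\varepsilon((1+\varepsilon)x)$. Then $\hat z\in\partial\varphi(x+\varepsilon(x-\hat z))$, and monotonicity gives $\langle\hat z-z,x-\hat z\rangle\ge0$. Hence
$$|\nabla g_\varepsilon(x)|=2|x-\hat z|\le2|x-z|.$$
At the same points,
$$\varphi(x)+\varepsilon\langle z,x\rangle-\tfrac\varepsilon2|z|^2\le\varphi_\varepsilon((1+\varepsilon)x)\le\varphi(x)+\tfrac\varepsilon2|x|^2,$$
so $g_\varepsilon\to u(y,\cdot)-\beta|y|^2$ holds $P_X$-a.e.

Write the variance as $\frac12\iint(g(x)-g(x'))^2\,\mathrm dP_X\mathrm dP_X$. Assumption 1 extends to all $C^1$ functions by smooth truncation and Fatou's lemma. Applying it to $g_\varepsilon$ and using Fatou's lemma again gives
$$\operatorname{Var}_{P_X}u(y,\cdot)\le4C_P\int w(y,x)^2\,\mathrm dP_X(x).$$
Since $q\le p$, the right-hand side has integral at most $4C_P\delta^2$ against $q\,\mathrm d\lambda$. This proves both claims. ∎

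*Proof of Theorem 5.* The concave function $a-\beta|\cdot|^2$ is finite a.e. on the open convex set $A$, hence everywhere on $A$. For $r\in\{0,s\}$, put $Y_r=(1-r)Y+rL$, which lies in $A$ a.s.

*Step 1: a volume estimate.* We claim that every Borel $H:A\times\mathbb R^m\to[0,\infty]$ satisfies
$$\mathbb E\,\frac{H(Y_r,X)}{p(Y|X)}\le(1-r)^{-d}\iint H\,\mathrm dy\,\mathrm dP_X. \tag{9}$$
Fix $x$. Two points $(l,z,y,x)$ and $(l',z',y',x)$ of $\operatorname{supp}\alpha$ satisfy $\langle l-l',y-y'\rangle\ge0$, by monotonicity of $\partial\psi$. With $y_r=(1-r)y+rl$, it follows that $|y_r-y_r'|\ge(1-r)|y-y'|$. Thus $y=\Phi_x(y_r)$ for a $(1-r)^{-1}$-Lipschitz map $\Phi_x$.

Given $X=x$, the variable $Y$ has density $p(\cdot|x)$. For Borel $D\subseteq A$ we obtain
$$\mathbb E\Big[\frac{\mathbf 1_D(Y_r)}{p(Y|x)}\,\Big|\,X=x\Big]\le|\Phi_x(D)|\le(1-r)^{-d}|D|,$$
where $|\cdot|$ is Lebesgue outer measure. This proves (9).

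Take $H=v^2q$. Cauchy–Schwarz, (8) and (9) give
$$\mathbb E|v(Y_r,X)|\le\Big(\mathbb E\frac{v(Y_r,X)^2q(Y_r)}{p(Y|X)}\Big)^{1/2}\Big(\mathbb E\frac{p(Y|X)}{q(Y_r)}\Big)^{1/2}\le\frac{2\sqrt{KC_P}}{(1-r)^{d/2}}\,\delta. \tag{10}$$
For $r=0$ we used the coupling $L=Y$ in the definition of $K$.

*Step 2: moving towards the label.* Inequality (3) at $(y',x')=(Y_s,X)$ and the concavity of $a-\beta|\cdot|^2$ give
$$u(Y_s,X)\le u(Y,X)-\beta(2s-s^2)|L-Y|^2,$$
$$a(Y_s)\ge(1-s)a(Y)+s\,a(L)-\beta(s-s^2)|L-Y|^2.$$
Subtracting and dividing by $s$, we find
$$a(Y)-a(L)\ge\beta|L-Y|^2+\frac{v(Y_s,X)-v(Y,X)}s.$$
The right-hand side is integrable by (10). Since $(1-s)^{-d}\le e$, Lemma 9 yields
$$\ell\le2(1+\sqrt e)(d+1)\sqrt{KC_P}\,\delta\le C\delta.$$

*Step 3: the rate.* Write $F_j=F(\mu_j)$ and $\delta_j=\delta(\alpha_j)$, and assume $F_k>0$. Squaring $0\le F_j-\delta_j^2\le C\delta_j$ gives $\delta_j^2\ge F_j^2/(C^2+2F_j)$.

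The function $\Psi(\xi)=C^2/\xi-2\log\xi$ is convex, with $-\Psi'(\xi)=(C^2+2\xi)/\xi^2$. By Lemma 1, for $j<k$,
$$\Psi(F_{j+1})-\Psi(F_j)\ge-\Psi'(F_j)\,\tau\delta_j^2\ge\tau.$$
Summing gives $C^2/F_k+2\log(F_0/F_k)\ge t$. One of the two terms is at least $t/2$, which is (5). ∎

*Assumption 2 for Gaussian noise.* Take $A=\mathbb R^d$ and $q(y)=(2\pi\sigma^2)^{-d/2}e^{-(|y|+R)^2/(2\sigma^2)}$. By convexity, $(|Y_s|+R)^2\le(|\Xi|+2R)^2+s(|L|+R)^2$. Hence
$$\frac{p(Y|X)}{q(Y_s)}\le\exp\Big(\frac{2R|\Xi|+2R^2}{\sigma^2}\Big)\exp\Big(\frac{s(|L|+R)^2}{2\sigma^2}\Big).$$
The first factor has all moments. The second has a moment of order $3/2$, because $s\le1/2$ and $|L|$ is stochastically dominated by $|\Xi|+R$. Hölder's inequality bounds $K$ in terms of $d$ and $R/\sigma$. ∎

*Proof of Proposition 6.* Inequality (3) at $(y',x')=(L,X)$ gives
$$a(Y)-a(L)\ge\beta|L-Y|^2-|v(Y,X)-v(L,X)|.$$
The last term vanishes if $L=Y$, and its square is at most $2\sum_iv(y_i,X)^2$. By Lemma 9, Cauchy–Schwarz and (8),
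$$\ell^2\le\frac{8C_P}q\,\delta^2\,\mathbb P(L\ne Y)\le B\,\delta^2\ell.$$
Thus $F(\mu_j)\le(1+B)\delta(\alpha_j)^2$, and Lemma 1 gives the rate. ∎

*Proof of Proposition 7.* Let $N=\lceil48\pi\sqrt{\beta t}\,\rceil$ and
$$p(y|x)=\frac1{2\pi}\Big(1+\frac x2\cos Ny\Big).$$
This target has the stated marginals, and $q=1/(4\pi)$ gives $K\le3$. For each $x$, the density $p(\cdot|x)$ and the uniform density assign equal mass to each period of length $2\pi/N$. Moving only labels within periods shows that $F(\mu_0)\le\beta(2\pi/N)^2$. Hence $W_{2,Y}(\mu_k,\mu_0)\le1/24$ by Lemma 1.

The function $\phi(y,x)=x\cos Ny$ is $1$-Lipschitz in $x$, with $\int\phi\,\mathrm d\mu_0=0$ and $\int\phi\,\mathrm d\nu=1/12$. Since $|X|\le1$, every plan $\alpha$ between $\mu_k$ and $\nu$ satisfies
$$\frac1{24}\le\mathbb E[\phi(Y,X)-\phi(L,Z)]\le N\,\mathbb E|L-Y|+\mathbb E|Z-X|.$$
Plans with $L=Y$ give the bound on $W_{2,Y}$. For an optimal plan, the right-hand side is at most $(1+N^2/\beta)^{1/2}F(\mu_k)^{1/2}$. The condition on $t$ implies $N\le152\sqrt{\beta t}$ and $1+N^2/\beta\le153^2t$. Therefore $F(\mu_k)\ge(24\cdot153)^{-2}/t\ge10^{-8}/t$. ∎

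## Appendix C. Proof of Section 5

*Proof of Theorem 8.* The space $(\mathcal P_{2,Y},W_2)$ is complete. For $(L,Z)\sim\mu$, let
$$V(\mu)=\mathbb E\big|Z-\mathbb E[Z|L]\big|^2=\inf_{g\in C_b(\mathbb R^d,\mathbb R^m)}\mathbb E|Z-g(L)|^2.$$
As an infimum of continuous functionals, $V$ is upper semicontinuous. It vanishes exactly on graph measures. Let $U_{k,\varepsilon}$ be the set of $\mu_0$ for which every descent satisfies $V(\mu_k)<\varepsilon$. We show that this set is open and dense.

*Compactness.* By gluing, the first $k$ steps of a descent can be realized by variables $(L,Z_0,(Y_j,X_j)_{j<k})$ such that $Z_{j+1}=(1-\tau)Z_j+\tau X_j$ and $(L,Z_j,Y_j,X_j)\sim\alpha_j$. We call their joint law a *path*.

Let $\mu_0^n\to\mu_0$ in $W_2$. Since $(Y_j,X_j)\sim\nu$, any sequence of paths from $\mu_0^n$ has a $W_2$-convergent subsequence. Each $Z_j$ is a fixed linear function of the coordinates, and optimality passes to the limit. The limit is therefore a path from $\mu_0$.

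*Openness.* Let $\mu_0^n\to\mu_0$ with $\mu_0^n\notin U_{k,\varepsilon}$, and choose paths with $V(\mu_k^n)\ge\varepsilon$. By upper semicontinuity, a limit path has $V(\mu_k)\ge\varepsilon$. Hence $\mu_0\notin U_{k,\varepsilon}$.

*Density.* Adding small Gaussian noise to $Z$ shows that absolutely continuous measures are dense in $\mathcal P_{2,Y}$. Let $\mu_0$ be one of them. By Lemma 1 ii), there is a map $\Phi\in L^2(\mu_0)$ with $Z_k=\Phi(L,Z_0)$ on every path from $\mu_0$. Choose a bounded continuous $\tilde\Phi$ with $\|\Phi-\tilde\Phi\|^2_{L^2(\mu_0)}<\varepsilon$.

We use the classical approximation of plans by maps. Partition $\mathbb R^d$ into cubes $Q$ of side $1/n$. Since $P_Y$ has no atoms, there is a Borel map $g_n$ that pushes $P_Y|_Q$ to $\mu_0(Q\times\cdot)$ for every $Q$. Then $\mu_0^n=(\mathrm{Id},g_n)_\sharp P_Y$ satisfies $W_2(\mu_0^n,\mu_0)\le\sqrt d/n$.

Suppose that infinitely many $\mu_0^n$ admit paths with $V(\mu_k^n)\ge\varepsilon$. On these paths, $\tilde\Phi(L^n,Z_0^n)$ is a function of $L^n$. Along a convergent subsequence we get
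$$\varepsilon\le V(\mu_k^n)\le\mathbb E\big|Z_k^n-\tilde\Phi(L^n,Z_0^n)\big|^2\longrightarrow\|\Phi-\tilde\Phi\|^2_{L^2(\mu_0)}<\varepsilon,$$
a contradiction. Thus $\mu_0^n\in U_{k,\varepsilon}$ for large $n$.

By Baire's theorem, $\mathcal R=\bigcap_{k\ge0,\,j\ge1}U_{k,1/j}$ is a dense $G_\delta$ set. Every descent from $\mathcal R$ has $\mu_k=(\mathrm{Id},g)_\sharp P_Y$ for some map $g$ depending on $k$, and then
$$W_{2,Y}^2(\mu_k,\nu)=\mathbb E|X-g(Y)|^2\ge\mathbb E\big|X-\mathbb E[X|Y]\big|^2.\qquad∎$$

## References

- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.
- R. Baptista, A.-A. Pooladian, M. Brennan, Y. Marzouk, J. Niles-Weed. Conditional simulation via entropic optimal transport: toward non-parametric estimation of conditional Brenier maps. arXiv:2411.07154, 2024.
- R. Barboni, G. Peyré, F.-X. Vialard. Understanding the training of infinitely deep and wide ResNets with conditional optimal transport. arXiv preprint, 2024.
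- S. Boufadène, F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800, 2023.
- G. Carlier, A. Galichon, F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.* 41, 2010.
- J. Chemseddine, P. Hagemann, G. Steidl, C. Wald. Conditional Wasserstein distances with applications in Bayesian OT flow matching. *J. Mach. Learn. Res.* 26, 2025.
- L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
- G. Cozzi, F. Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. arXiv:2405.06313, 2024.
- C. Du, T. Li, T. Pang, S. Yan, M. Lin. Nonparametric generative modeling with conditional sliced-Wasserstein flows. *ICML*, 2023.
- W. Ford. Quantitative uniqueness of Kantorovich potentials. arXiv:2603.29595, 2026.
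- P. Hagemann, J. Hertrich, F. Altekrüger, R. Beinert, J. Chemseddine, G. Steidl. Posterior sampling based on gradient flows of the MMD with negative distance kernel. *ICLR*, 2024.
- M. Hardion, T. Lacombe. The Wasserstein gradient flow of the Sinkhorn divergence between Gaussian distributions. arXiv:2602.10726, 2026.
- B. Hosseini, A. W. Hsu, A. Taghvaei. Conditional optimal transport on function spaces. arXiv preprint, 2023.
- R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.
- J. Peszek, D. Poyato. Heterogeneous gradient flows in the topology of fibered optimal transport. *Calc. Var. Partial Differential Equations* 62, 2023.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
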